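# Sharp Concavity Exponents for Order Statistics

Claude

*Autonomous unpublished manuscript*

Transformed density rejection can generate a single order statistic when its density is known to be $T_\gamma$-concave for a suitable $\gamma$. For $-1/2\le c\le 0$, Hörmann and Derflinger proved that the maximum and the minimum of an iid sample from a $T_c$-concave density are $T_c$-concave, and they conjectured the same for all ranks. We prove this conjecture. More generally, for every real $c$, sample size and rank, we find the largest $\gamma$ that is valid for all $T_c$-concave parent densities, or show that there is none. For $-1/2\le c<0$ it is strictly larger than $c$ at all ranks but the two extreme ones. We also find the exact range of $c$ that guarantees unimodality. For the joint density of two or more order statistics we obtain the best exponent when $c\ge0$ and show that none exists when $c<0$.

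Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics—*random number generation*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: order statistics, T-concave, unimodality, heavy tails, transformed density rejection

## 1. INTRODUCTION

Let $X_{(1)}\le\dots\le X_{(n)}$ be an ordered iid sample from a parent distribution with density $f$ and CDF $F$. A simulation often needs many replications of just one $X_{(r)}$. Producing the whole sample takes time at least proportional to $n$, and transforming a beta variate takes one inversion of $F$ per replication (see [Devroye 1986]). Hörmann and Derflinger [2002] avoided both costs by applying transformed density rejection to the density of $X_{(r)}$,

$$g(x)=r\binom nr f(x)F(x)^{r-1}(1-F(x))^{n-r}.$$

This requires a guarantee that $g$ is $T_\gamma$-concave. For $\gamma<0$ this means that $g^\gamma$ is convex, and for $\gamma=0$ that $g$ is log-concave.

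Three earlier results describe the shape of $g$. If $f$ is log-concave then so is $g$ [Huang and Ghosh 1982]; this also follows from [Prékopa 1973]. If $1/f$ is convex then $g$ is unimodal [Alam 1972]. The result closest to ours is Theorem 4 of [Hörmann and Derflinger 2002]: for $-1/2\le c\le0$, the maximum and the minimum inherit $T_c$-concavity from $f$. That theorem leaves out the median and all other interior ranks, for which its authors conjectured the same conclusion. They also noted that the conclusion can fail for $c<-1/2$ and for $c>0$, but gave no substitute there. We know of no published proof of the conjecture.

We determine exactly how much concavity passes from $f$ to $g$ in the worst case. For $-1/2\le c\le0$, the $r$-th order statistic of a $T_c$-concave parent is $T_\gamma$-concave with

$$\gamma=\frac{c}{1+(1+c)\min(r-1,\,n-r)}\ \ge c ,$$

and no larger exponent works for all such parents. This proves and sharpens the conjecture. Theorem 3 gives the answer for every real $c$, with no smoothness assumption. It shows, for example, that one exponent $\gamma>-1$ serves for the maxima of all sample sizes if and only if $c>-3/4$. It also replaces Alam's condition $c\ge-1$ by the exact one, $c\ge-1-1/\max(r-1,n-r)$. Theorem 5 treats the joint density of any set of order statistics.

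The idea of the proof is to work with the two numbers $F(x)$ and $f'(x)/f(x)^2$, whose possible values can be described completely. The question then becomes whether a quadratic polynomial in two variables is non-negative on a quadrant.

Section 2 recalls the notion of $T_c$-concavity. The theorems are proved in Section 3, and Section 4 discusses what they give for random variate generation.

## 2. AUTOMATIC ALGORITHMS AND T-CONCAVITY

Put $T_0(y)=\log y$ and $T_c(y)=\operatorname{sgn}(c)\,y^c$ for $c\ne0$. A function $h:D\to(0,\infty)$ on an open convex set $D$ is *$T_c$-concave* if $T_c(h)$ is concave. A density is $T_c$-concave if it has this property on some such $D$ and vanishes elsewhere. A $T_c$-concave function is $T_{c'}$-concave for all $c'<c$. It is also quasi-concave, that is, its upper level sets are convex. On the line we call a quasi-concave density *unimodal*.

Transformed density rejection (TDR) is due to Gilks and Wild [1992] for $c=0$ and to Hörmann [1995] in general. It obtains a hat function from tangents of $T_c(h)$ and a squeeze from secants. On an unbounded domain the hat is integrable only if $c>-1$. The usual choice is $c=-1/2$, which makes the hat cheap to sample.

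We need a differential criterion that allows kinks. Call a positive function $h$ on an open interval *regular* if it is locally Lipschitz and $h'$ agrees almost everywhere with a function of locally bounded variation. Every $T_c$-concave function is regular, and so are products of regular functions. For regular $h$ and $\varphi=\log h$, the derivative of $T_c(h)$ is a positive constant times $e^{c\varphi}\varphi'$. Moreover

$$(e^{c\varphi}\varphi')'=e^{c\varphi}(\varphi''+c\varphi'^2)$$

as measures. Hence

$$h \text{ is } T_c\text{-concave}\iff \varphi''+c\varphi'^2\le0. \tag{1}$$

All second derivatives below are understood in this sense. Where $h$ is smooth and $h'\neq0$, the ratio $-\varphi''/\varphi'^2$ is the local concavity used in [Hörmann and Derflinger 2002].

## 3. THE BEST EXPONENT FOR T-CONCAVE ORDER STATISTICS

Throughout we write

$$\theta=\max(1+c,\,0).$$

We call a pair $(u,p)\in(0,1)\times\mathbf R$ *admissible* if

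$$-\frac1{1-u}\le\theta p\le\frac1u. \tag{2}$$

Two lemmas reduce our problem to algebra. Part (a) of the first is known. For $c>-1$ it expresses the $T_{c/(1+c)}$-concavity of $F$ and $1-F$; see [Borell 1975], Lemma 1 of [Hörmann and Derflinger 2002], and [Laha et al. 2021]. Part (b) shows that nothing is lost by using it.

LEMMA 1. *(a) If $f$ is a $T_c$-concave density on $D$, then $(F(x),f'(x)/f(x)^2)$ is admissible at every $x\in D$ where $f$ is differentiable.*

*(b) Let $0<u<1$ and $p\ne0$, and let both inequalities in (2) be strict. Then there is a $T_c$-concave density with $F(0)=u$, $f(0)=1$ and $f'(0)=p$ such that $T_c(f)$ is affine near $0$.*

PROOF. The reflection $x\mapsto-x$ replaces $(u,p)$ by $(1-u,-p)$, and (a) is trivial when $f'(x)=0$. So we may assume $p>0$ in both parts. Let $\psi(z)=(1+cz)_+^{1/c}$, or $\psi(z)=e^z$ if $c=0$. Then $\int_{-\infty}^0\psi=1/\theta$, where $1/0=\infty$.

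(a) Put $p=f'(x)/f(x)^2$. Since $T_c(f)$ lies below its tangent at $x$, we have $f(x-y)\le f(x)\psi(-pf(x)y)$ for $y>0$. Integrating over $y$ gives $F(x)\le1/(\theta p)$.

(b) Take $f(x)=\psi(p\min(x,\varepsilon))$ on an interval $(-A,B)$. Because $u<1/(\theta p)$, we can choose $A$ so that $f$ is positive on $(-A,0)$ and has mass $u$ there. Choose $\varepsilon>0$ so small that $1+cp\varepsilon>0$ and the mass on $(0,\varepsilon)$ is less than $1-u$. Then choose $B>\varepsilon$ to make the total mass one. The function $T_c(f)$ is the minimum of an increasing affine function and a constant, so it is concave. □

LEMMA 2. *Let $w:(0,1)\to(0,\infty)$ be twice continuously differentiable, and put $L=w'/w$. The function $f\cdot w(F)$ is $T_\gamma$-concave for every $T_c$-concave density $f$ if and only if*

$$Q(u,p):=cp^2-pL(u)-L'(u)-\gamma\,(p+L(u))^2\ge0$$

*for all admissible $(u,p)$.*

PROOF. The function $f\cdot w(F)$ is regular. Let $\ell$ be its logarithm, and let $\varphi=\log f$, $u=F(x)$ and $p=f'(x)/f(x)^2$. Then

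$$\varphi'=fp,\qquad \ell'=f\,(p+L(u)),\qquad \ell''=\varphi''+f^2\,(pL(u)+L'(u)).$$

Therefore

$$\ell''+\gamma\ell'^2=(\varphi''+c\varphi'^2)-f^2\,Q(u,p). \tag{3}$$

Sufficiency follows from (1) and Lemma 1(a).

Conversely, suppose that $Q$ is negative at an admissible pair. By continuity it is negative at a pair to which Lemma 1(b) applies. For the density constructed there, $\varphi''+c\varphi'^2=0$ near $0$. So (3) is positive near $0$, and $f\cdot w(F)$ is not $T_\gamma$-concave. □

For $\gamma=c=-1/2$ the variable $p$ cancels, and the condition says that $w$ is $T_{-1/2}$-concave. Sufficiency in this special case is a classical fact in another language. A smooth $f$ is $T_{-1/2}$-concave exactly when $F$ has non-positive Schwarzian derivative, and that property is preserved under composition (see [Singer 1978]).

We can now prove the main result.

THEOREM 3. *Let $n\ge2$ and $1\le r\le n$, and put $m=\min(r-1,n-r)$ and $M=\max(r-1,n-r)$. For $c>-1-1/M$ define*

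$$\gamma^*(c,r,n)=\begin{cases}
\dfrac{c}{1+M(1+c)}, & c\ge0,\\[3mm]
\dfrac{c}{1+m(1+c)}, & -\frac12\le c\le0,\\[3mm]
\dfrac{1}{1+(n-1)(1+c)}\left(c-\dfrac{M}{4(1+m(1+c))}\right), & -1\le c\le-\frac12,\\[3mm]
\dfrac{c-M/4}{1+M(1+c)}, & -1-\frac1M<c\le-1.
\end{cases}$$

*(a) Let $c>-1-1/M$. The density of $X_{(r)}$ is $T_\gamma$-concave for every $T_c$-concave parent density if and only if $\gamma\le\gamma^*(c,r,n)$.*

*(b) If $c\le-1-1/M$, no real $\gamma$ has this property.*

*(c) The density of $X_{(r)}$ is unimodal for every $T_c$-concave parent density if and only if $c\ge-1-1/M$.*

PROOF. We apply Lemma 2 to $w(u)=u^a(1-u)^b$ with $a=r-1$ and $b=n-r$. The proof of (a) works for all real $a,b\ge0$ with $M=\max(a,b)>0$, if $n-1$ is read as $a+b$. We have

$$L(u)=\frac au-\frac b{1-u},\qquad -L'(u)=\frac a{u^2}+\frac b{(1-u)^2}.$$

For $p>0$ put $s=1/(pu)$ and $t=1/(p(1-u))$. The inverse map is $u=t/(s+t)$, $p=1/s+1/t$. So the admissible pairs with $p>0$ correspond exactly to the pairs $s,t>0$ with $s\ge\theta$, and

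$$Q/p^2=c+as(s-1)+bt(t+1)-\gamma(1+as-bt)^2.$$

Now put

$$\sigma=s-\theta,\qquad K=1+a\theta,\qquad v=1+as-bt=K+a\sigma-bt.$$

Since $\theta(\theta-1)=c\theta$, the expression $Q/p^2$ equals

$$\Phi_\gamma(\sigma,t)=cK+a\sigma(\sigma+2\theta-1)+bt(t+1)-\gamma v^2. \tag{4}$$

The pairs with $p<0$ give the same expression with $a$ and $b$ exchanged. The pairs with $p=0$ follow by continuity. Thus $\gamma$ is valid for all $T_c$-concave parents if and only if $\Phi_\gamma\ge0$ on the closed quadrant $\sigma,t\ge0$, both for $(a,b)=(m,M)$ and for $(a,b)=(M,m)$.

Because $\Phi_\gamma(0,0)=cK-\gamma K^2$, the condition $\gamma\le c/K$ is necessary for both orders of $(a,b)$. For $c\ge-1/2$ this already gives $\gamma\le\gamma^*$.

*The case $-1/2\le c\le0$.* Whenever $c\ge-1$, expanding $v^2$ in (4) gives

$$\Phi_{c/K}(\sigma,t)=a\sigma(\sigma+1)+bt(t+1+2c)-\frac cK(a\sigma-bt)^2. \tag{5}$$

In the present case all three terms are non-negative. The smaller of the two values of $c/K$ is $\gamma^*$, which proves (a) here.

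*The case $c>0$.* Let $\gamma=\gamma^*$. Then $0<\gamma\le c/K$ and $\gamma b<1$. If $v\ge0$, then $v^2\le(K+a\sigma)^2$. So (4) and (5) give

$$\Phi_\gamma(\sigma,t)\ge\Phi_{c/K}(\sigma,0)=a\sigma+a\sigma^2(1-ca/K)\ge0.$$

If $v<0$, then $|v|\le bt$ and hence $\gamma v^2\le bt^2$. As $\theta>1$, the expression (4) is again non-negative.

*The case $-1-1/M<c\le-1/2$.* The number $N=K+b(1+c)$ is positive. Define

$$t_0=-\frac{(1+2c)K}{2K+b}\ge0,\qquad v_0=K-bt_0=\frac{2KN}{2K+b}>0,\qquad \gamma_0=\frac{4cK-b}{4KN}<0.$$

Then $-2\gamma_0v_0=(b-4cK)/(2K+b)=2t_0+1$, and so

$$-\gamma_0v^2=-\gamma_0(v-v_0)^2+(2t_0+1)\Bigl(a\sigma-bt+\frac{K+bt_0}2\Bigr).$$

Insert this into (4) and complete the square in $t$. The constant left over is $\frac12\bigl((1+2c)K+(2K+b)t_0\bigr)=0$. We obtain

$$\Phi_{\gamma_0}(\sigma,t)=a\sigma(\sigma+2\theta+2t_0)+b(t-t_0)^2-\gamma_0(v-v_0)^2. \tag{6}$$

This is non-negative on the quadrant. It vanishes at $(0,t_0)$, where $v=v_0\ne0$. Hence $\Phi_\gamma\ge0$ on the quadrant if and only if $\gamma\le\gamma_0$.

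It remains to take the smaller of the two values of $\gamma_0=(c-b/(4K))/N$. If $c\ge-1$, then $N=1+(a+b)(1+c)$ for both orders, and $b/K$ is largest for $(a,b)=(m,M)$. If $c\le-1$, then $K=1$, and $\gamma_0=(c-b/4)/(1+b(1+c))$ decreases in $b$ on $[0,M]$. In both cases the smaller value is $\gamma^*$. This completes the proof of (a).

(b) Here $\theta=0$ and $K=1$. With $b=M$ we get

$$\Phi_\gamma(0,t)=c+Mt(t+1)-\gamma(1-Mt)^2.$$

At $t=1/M$ this has the value $c+1+1/M\le0$ and the derivative $M+2>0$. Whatever $\gamma$ is, it is therefore negative slightly to the left of $1/M$.

(c) For $c>-1-1/M$, unimodality follows from (a). Let $c=-1-1/M$ and $0<\lambda<1$. Then $c>-1-1/(\lambda M)$, so (a) for real exponents shows that $fF^{\lambda a}(1-F)^{\lambda b}$ is quasi-concave. Quasi-concavity is preserved in the pointwise limit $\lambda\to1$.

Finally let $c<-1-1/M$. By reflection we may assume $b=M$. Take $s>0$ and $t=(1+as)/M$, so that $v=0$, that is, $p+L(u)=0$. As $s\to0$, the value of $Q/p^2$ tends to $c+1+1/M<0$. Fix $s$ with $Q<0$ and take the density of Lemma 1(b). Then $\ell'(0)=0$, and $\ell''(0)>0$ by (3). So the density of $X_{(r)}$ has a strict local minimum in the interior of its domain. □

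For $-1<c<0$ the worst parent is a familiar one. The density proportional to $|x|^{1/c}$ on $(-\infty,-1)$ has affine $T_c(f)$, it has $\sigma=0$ at every point, and its values of $t$ fill $(0,\infty)$. The necessity of $\gamma\le\gamma^*$ used only points with $\sigma=0$. So $\gamma^*$ is the exact exponent of $X_{(r)}$ for a Pareto parent or for its mirror image.

COROLLARY 4. *(a) For $-1/2\le c\le0$, all order statistics of a $T_c$-concave density are $T_c$-concave. If moreover $c<0$ and $1<r<n$, then $\gamma^*(c,r,n)>c$.*

*(b) Let $-1<c<-1/2$ and let $j\ge0$ be an integer. The largest $\gamma$ such that $X_{(r)}$ is $T_\gamma$-concave for all $T_c$-concave parents, all $n\ge 2$ and all $r$ with $j<r\le n-j$ is*

$$-\frac1{4(1+c)\,(1+j(1+c))}.$$

*(c) There is a single $\gamma>-1$ such that the maximum is $T_\gamma$-concave for all $T_c$-concave parents and all $n$ if and only if $c>-3/4$.*

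PROOF. Part (a) is the second line of the formula for $\gamma^*$; the case $n=1$ is trivial.

For (b), write the third line as

$$\gamma^*=-\frac{4K|c|+M}{4K(K+M\theta)},\qquad K=1+m\theta.$$

Since $4|c|\theta<1$, this decreases strictly in $M$, with limit $-1/(4K\theta)$. The ranks in question are those with $m\ge j$, and the limit is smallest for $m=j$.

For $-1<c<-1/2$, part (c) follows from this limit with $m=0$. For $c\ge-1/2$ we can take $\gamma=-1/2$. For $c\le-1$ the case $n=1$ already excludes every $\gamma>-1$. □

The first assertion of Corollary 4(a) is the conjecture of Hörmann and Derflinger.

We turn to several order statistics. Fix ranks $1\le r_1<\dots<r_k\le n$, and put $r_0=0$ and $r_{k+1}=n+1$. Let $d_j=r_{j+1}-r_j-1$ for $0\le j\le k$, so that $\sum_j d_j=n-k$. On the convex set $\Omega=\{x\in D^k:x_1<\dots<x_k\}$, the joint density of $X_{(r_1)},\dots,X_{(r_k)}$ is

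$$g(x)=C\prod_{i=1}^kf(x_i)\prod_{j=0}^k\Delta_j(x)^{d_j},\qquad \Delta_j(x)=F(x_{j+1})-F(x_j). \tag{7}$$

Here $x_0=-\infty$, $x_{k+1}=\infty$, and $C$ is a constant.

We use the one-dimensional Borell–Brascamp–Lieb inequality ([Borell 1975], [Brascamp and Lieb 1976]) in the following form. Let $P$ have a $T_c$-concave density with $c\ge0$, and let $\kappa=c/(1+c)$. Then for intervals $I,J$ of positive probability and $0<\lambda<1$,

$$T_\kappa\bigl(P((1-\lambda)I+\lambda J)\bigr)\ge(1-\lambda)T_\kappa(P(I))+\lambda T_\kappa(P(J)).$$

In particular, each $\Delta_j$ is $T_\kappa$-concave on $\Omega$. The log-concave case of the next theorem is known [Prékopa 1973] and is included for completeness.

THEOREM 5. *Let $k\ge2$ and $d=\min_{0\le j\le k}d_j$.*

*(a) Let $c\ge0$. The density (7) is $T_\gamma$-concave for every $T_c$-concave parent if and only if*

$$\gamma\le\gamma_k:=\frac{c}{k+(n-k-d)(1+c)}.$$

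*(b) For every $c<0$ there is a $T_c$-concave parent for which (7) is not quasi-concave.*

PROOF. (a) If $c=0$, all factors in (7) are log-concave. For an exponential parent, $g$ is positive on the half-line $x_k\to\infty$ and tends to zero along it. A positive concave function cannot do this, so no $\gamma>0$ is valid.

Let $c>0$, and restrict $g$ to the intersection of $\Omega$ with a line. Write

$$\ell=\log g=\log C+\sum_\nu\mu_\nu\varphi_\nu,$$

where $\varphi_\nu$ runs through the logarithms of the $f(x_i)$ and the $\Delta_j$. Put $(\mu_\nu,c_\nu)=(1,c)$ for the former and $(\mu_\nu,c_\nu)=(d_j,\kappa)$ for the latter. By (1), $\varphi_\nu''+c_\nu\varphi_\nu'^2\le0$ along the line.

Consider a point where all first derivatives exist. Since $\sum_j\Delta_j=1$, there is an index $j$ with $\Delta_j'\,\ell'\le0$. Omitting the term of this $\Delta_j$ from $\ell'$ cannot decrease its absolute value. Let $\sum^*$ denote the sum without that term. The Cauchy–Schwarz inequality gives

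$$\ell'^2\le\Bigl(\sum\nolimits^*\mu_\nu\varphi_\nu'\Bigr)^2\le\Bigl(\sum\nolimits^*\frac{\mu_\nu}{c_\nu}\Bigr)\sum_\nu\mu_\nu c_\nu\varphi_\nu'^2 .$$

The first factor on the right equals $k/c+(n-k-d_j)/\kappa$, which is at most $1/\gamma_k$. Hence

$$\ell''+\gamma_k\ell'^2\le\sum_\nu\mu_\nu(\varphi_\nu''+c_\nu\varphi_\nu'^2)\le0,$$

and $g$ is $T_{\gamma_k}$-concave.

For the converse take $f$ proportional to $\min(x,2-x)^{1/c}$ on $(0,2)$, and choose $j$ with $d_j=d$. For small $\varepsilon>0$ consider the segment given by

$$x_i=i\varepsilon\quad(i\le j),\qquad x_i=2-(k+1-i)\varepsilon\quad(i>j).$$

Each $f(x_i)$ is a constant times $\varepsilon^{1/c}$. Each $\Delta_l$ with $l\ne j$ is a constant times $\varepsilon^{1/\kappa}$, and $\Delta_j\to1$ as $\varepsilon\to0$. So $g$ is asymptotic to a constant times $\varepsilon^{1/\gamma_k}$. If $\gamma>\gamma_k$, then $g^\gamma=o(\varepsilon)$, which is impossible for a positive concave function of $\varepsilon$.

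(b) Choose $\alpha>1$ with $-1/\alpha\ge c$. The Pareto density $f(x)=(\alpha-1)x^{-\alpha}$ on $(1,\infty)$ is $T_c$-concave. Fix $x_i=i+1$ for $1\le i\le k-2$, and let $(x_{k-1},x_k)=(y,z)$ vary in the convex region $y\ge k$, $z\ge2y$. Write $\asymp$ for equality up to factors bounded away from $0$ and $\infty$. In this region

$$\Delta_{k-2}\asymp1,\qquad \Delta_{k-1}\asymp y^{1-\alpha},\qquad \Delta_k=z^{1-\alpha}.$$

Thus $g\asymp y^{-A}z^{-B}$, where $A=\alpha+(\alpha-1)d_{k-1}$ and $B=\alpha+(\alpha-1)d_k$.

Let $R\to\infty$. At both points $(R,2R)$ and $(k,R^{1+A/B})$ we have $g\asymp R^{-A-B}$. At their midpoint we have $g\asymp R^{-2A-B}$. For large $R$ this contradicts quasi-concavity. □

## 4. COMPARISON AND USE IN GENERATORS

Table 1 lists some values of $\gamma^*$. The $t$-distribution with $\nu$ degrees of freedom is $T_c$-concave for $c=-1/(1+\nu)$, so the four columns apply to $\nu=2,\ 1,\ 1/2$ and $1/4$. Theorem 4 of [Hörmann and Derflinger 2002] gives the two entries marked †.

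| $n$ | $r$ | $c=-1/3$ | $c=-1/2$ | $c=-2/3$ | $c=-4/5$ |
|---|---|---|---|---|---|
| 3 | 2 | $-1/5$ | $-1/3$ | $-41/80$ | $-121/168$ |
| 21 | 11 | $-1/23$ | $-1/12$ | $-97/598$ | $-49/150$ |
| 21 | 20 | $-1/5$ | $-1/3$ | $-203/368$ | $-571/600$ |
| 21 | 21 | $-1/3$ † | $-1/2$ † | $-17/23$ | $-29/25$ |

Table 1. The best exponent $\gamma^*(c,r,n)$

Algorithm OSTDR of Hörmann and Derflinger, run with $T_{-1/2}$, is thus valid for every order statistic of every $T_{-1/2}$-concave parent. It is also valid for most ranks when the parent has heavier tails. For $-1<c<-1/2$, Corollary 4(b) shows that it suffices to have

$$\min(r-1,n-r)\ge\frac{-1-2c}{2(1+c)^2}. \tag{8}$$

For the $t$-distribution with $\nu=1/2$ this covers all but the two smallest and the two largest order statistics, whatever $n$ is. Those four can be generated with $T_{-3/4}$.

When only a few variates are needed, a short set-up matters more than a tight hat. The following hat is a variant of the universal hat of Leydold [2001]. It uses a quantile of the parent in place of the mode of $g$.

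PROPOSITION 6. *Let $f$ be $T_c$-concave, where either $c\ge-1/2$, or $-1<c<-1/2$ and (8) holds. Let $g$ be the density of $X_{(r)}$, and put $x_0=F^{-1}(r/(n+1))$ and $g_0=g(x_0)$. Then*

$$g(x)\le\min\Bigl(e^2g_0,\ \frac{(1-1/e)^2}{g_0\,(x-x_0)^2}\Bigr),$$

*and the area below this hat is $4(e-1)<6.88$.*

PROOF. By Theorem 3 and Corollary 4, $g^{-1/2}$ is convex. Let $G$ be the CDF of $g$ and put $q=G(x_0)$. A log-concave distribution on the line has mass at least $1/e$ on either side of its mean [Lovász and Vempala 2007]. The beta variate $F(X_{(r)})$ is log-concave with mean $r/(n+1)$, so $1/e\le q\le1-1/e$.

The function $J(u)=g(G^{-1}(u))^{1/2}$ is locally Lipschitz on $(0,1)$. Its derivative $-(g^{-1/2})'(G^{-1}(u))$ is non-increasing. So $J$ is concave and positive, which implies $J(q)\ge\min(q,1-q)\sup J$. This gives the first bound.

For $x\in D$, bound $g^{-1/2}$ from above by its chord between $x_0$ and $x$. Integrating the resulting lower bound for $g$ gives

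$$|x-x_0|\sqrt{g_0\,g(x)}\le|G(x)-q|\le1-1/e,$$

which is the second bound. Finally, the integral of $\min(A,B/y^2)$ over the line is $4\sqrt{AB}$. □

The ratio-of-uniforms method [Kinderman and Monahan 1977] turns these two bounds into a generator.

**Algorithm: OSROU**

**Required:** $f$, $F$, $r$ and $n$ as in Proposition 6.

**Setup**

1. Compute $x_0=F^{-1}(r/(n+1))$, $g_0=g(x_0)$ and $\delta=(e-1)/(e^2g_0)$.

**Generator**

2. Generate independent $U\sim U(0,1)$ and $V\sim U(-1,1)$, and set $X=x_0+\delta V/U$.
3. If $e^2g_0U^2\le g(X)$, return $X$. Otherwise go to step 2.

The CDF is inverted once, in the set-up. The expected number of iterations is $4(e-1)$ for all $f$, $r$ and $n$ covered by the proposition. We have made no timing experiments.

## 5. CONCLUSION

For every $c$, sample size and rank, we have found the best concavity exponent that an order statistic is guaranteed to inherit from a $T_c$-concave parent, or shown that there is none. This proves the conjecture of Hörmann and Derflinger and justifies their generator for all ranks when $c\ge-1/2$. When $-1<c<-1/2$, it justifies the generator for all but a bounded number of ranks at each end of the sample. Joint densities behave differently: they have an explicit best exponent for $c\ge0$, but for $c<0$ they need not even be quasi-concave.
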